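# Online Learning of Fixed-Depth Soft Partitioning Trees on Arbitrary Inputs in Nearly Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online classification when the labels are drawn from an unknown tree of fixed depth with logistic separators and logistic leaf classifiers. The weight vectors have norm at most $B$. The feature vectors lie in the unit ball and are otherwise arbitrary, so an adaptive adversary may choose them. We prove that a deterministic algorithm comes within $\varepsilon$ of the Bayes error, in expectation, after $\exp(\exp((\log\log(B/\varepsilon))^{O(1)}))$ instances. This number is $\exp((B/\varepsilon)^{o(1)})$, and the running time is its square times the dimension. The earlier dimension-free guarantees in this setting are exponential in a power of $B$. No margin, input density or initialization condition is needed. The algorithm predicts as well as the globally optimal partition, but does not output a tree. The result also covers hierarchical mixtures of logistic experts and sigmoid networks with one hidden layer, both of fixed size. The main step constructs, from plurisubharmonic functions, polynomials of low degree that are small wherever a sum of exponentials nearly cancels and large wherever none of its subsums does.**

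***Index Terms*—Online learning, classification, soft decision trees, mixtures of experts, defensive forecasting, exponential sums.**

## I. Introduction

A classifier for streaming data can model a nonlinear boundary by dividing the feature space into regions and fitting a simple model in each. Its accuracy then depends on where the divisions lie. Ozkan, Vanli and Kozat [1] place a sigmoid separator at every inner node of a tree, read it as a randomized routing decision, and train it by gradient steps. Their regret bound compares the classifier with the prunings of the tree that these steps produce. They leave open whether statistical conditions on the source allow a globally optimal partition to be found.

We consider the prediction version of this question under a single condition: some such tree gives the conditional law of the labels. We assume nothing about the distribution of the feature vectors.

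The parameter that makes this problem difficult is the weight norm $B$. For isotropic data in the unit ball of $\mathbb R^p$, a separator does not split the data appreciably until $B$ is of order $\sqrt p$. Existing distribution-free methods replace each sigmoid by a polynomial, whose degree must be proportional to $B$, and pay exponentially in this degree. We reduce the cost to $\exp((B/\varepsilon)^{o(1)})$. If $B$ and $1/\varepsilon$ are polynomial in $p$, then every fixed depth can be handled in time $\exp(p^{o(1)})$.

Our analysis does not approximate the label probability $\pi$. It only needs, for each level $\theta$, a polynomial that essentially has the sign of $\pi-\theta$. Rational approximation supplies one away from the surface $\{\pi=\theta\}$. However, this surface is in general transcendental, so sign errors remain near it. Clearing denominators magnifies those errors, and the adversary can place its instances exactly there. Most of the paper is devoted to a second polynomial that suppresses them.

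### A. Related Work

Trees with logistic routing are hierarchical mixtures of experts [2]. Global learning guarantees for mixtures of experts are available under Gaussian models of the input [3], [4]. In contrast, our instances need not come from any distribution.

For arbitrary inputs, a single sigmoid can be learned with arbitrary labels in time $\exp(O(B\log(B/\varepsilon)))$, and a polynomial dependence on $B$ is then excluded under a cryptographic assumption [5]. The method extends to sums of sigmoids [6]. The closest result to ours is that of Goel and Klivans [7]. Under the same kind of label assumption, they learn a layer of sigmoids followed by a monotone link in polynomial time when the hidden weights have unit norm. These methods allow a growing number of units and are preferable for constant $B$. We fix the number of units and remove the exponential dependence on $B$.

For hard separators and noiseless labels, Klivans and Servedio [8] learn a fixed number of halfspaces with a margin in quasi-polynomial time, using the rational functions of [9], [10]. Without a margin, the recent bounds are $2^{\tilde O(\sqrt p)}$ [11], and $2^{O(\sqrt p)}$ for an intersection of two halfspaces [12]. Our labels are noisy, and our instances may lie inside the transition zones of the separators.

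Several of our tools are known. The algorithm is an instance of defensive forecasting [13], with the interpolated grid of [14] and the kernel of [5] (see [15] for a recent use in boosting). Lemma 4 follows [8]–[10]. The passage from a plurisubharmonic function to a polynomial is Demailly's approximation argument [16], based on the Ohsawa–Takegoshi theorem [17]. The induction over vanishing subsums is suggested by Borel's classical theorem on sums of exponentials. To our knowledge, the barriers of Lemmas 1 and 2 and their use in learning are new.

### B. Summary of Contributions

1) For labels drawn from a logistic tree of fixed depth, we reach the Bayes error within $\varepsilon$ on every bounded input stream in time $p\exp((B/\varepsilon)^{o(1)})$.
2) We show that the sign of a sum of a fixed number of exponentials has a polynomial certificate of small norm, without any margin (Proposition 1).
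3) We extend the guarantee to fixed-size sigmoid networks with one hidden layer, to a fixed number of classes, and to occasional concept changes.

Section II defines the problem. Section III states and proves the main theorem. Section IV gives its consequences, and Section V lists what remains open.

## II. Problem Description

At time $t$, the learner receives $\boldsymbol x_t\in\mathbb R^p$ with $\|\boldsymbol x_t\|\le1$, predicts $\hat y_t\in\{0,1\}$, and then observes $y_t\in\{0,1\}$. The vector $\boldsymbol x_t$ may depend on the entire past. Offsets are represented by a constant coordinate. We assume that

$$\Pr(y_t=1\mid \text{past},\boldsymbol x_t)=\pi(\boldsymbol x_t) \tag{1}$$

for an unknown function $\pi$.

A competitor is *causal* if it may know $\pi$ but must choose $\tilde y_t$ before $y_t$ is drawn. Every tree with a fixed partition is causal, as is every self-organizing tree and the Bayes rule. The expected regret is

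$$\mathrm{Reg}_T\triangleq\sup_{\tilde y\ \mathrm{causal}}\frac1T\,E\sum_{t=1}^T\left(\mathbb 1_{\{\hat y_t\ne y_t\}}-\mathbb 1_{\{\tilde y_t\ne y_t\}}\right).$$

Logarithms are natural, and running times count arithmetic operations on real numbers.

### A. Soft Partitioning Trees as Ratios of Exponential Sums

A *logistic tree* of depth $D$ has $s=2^{D+1}-1$ nodes. Node $n$ holds a vector $\boldsymbol\phi_n$ with $\|\boldsymbol\phi_n\|\le B$ and tosses an independent coin with success probability $1/(1+e^{-\boldsymbol\phi_n^T\boldsymbol x})$. The inner coins route the instance, and the coin of the leaf it reaches is the label.

We work with a larger class. Let $\mathcal P(N,B)$ consist of the functions

$$\pi(\boldsymbol x)=\gamma\left(\frac{\sum_{i=1}^N a_i e^{\boldsymbol\phi_i^T\boldsymbol x}}{\sum_{i=1}^N e^{\boldsymbol\phi_i^T\boldsymbol x}}\right),\qquad |a_i|\le B,\quad\|\boldsymbol\phi_i\|\le B, \tag{2}$$

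where $\gamma:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. The link $\gamma$ is also unknown.

In a logistic tree, the joint outcome $\nu\in\{0,1\}^s$ of all coins has probability proportional to $\exp(\sum_n\nu_n\boldsymbol\phi_n^T\boldsymbol x)$, and it determines the label. Hence, for $B\ge1$, the tree belongs to $\mathcal P(2^s,sB)$.

## III. A Globally Competitive Online Classifier

Let $m=\lceil T^{1/3}\rceil$ and $\Theta=\{0,1/m,\dots,1\}$. For $\theta\in\Theta$, put $\chi_\theta(h)=\max\{0,1-m|h-\theta|\}$. On $[0,1]$, these functions satisfy $\sum_\theta\chi_\theta(h)=1$ and $\sum_\theta\theta\chi_\theta(h)=h$. The algorithm forms a probability forecast $h_t$ from the piecewise linear score

$$V_t(h)=\sum_{t'<t}\frac{y_{t'}-h_{t'}}{1-\boldsymbol x_{t'}^T\boldsymbol x_t/4}\sum_{\theta\in\Theta}\chi_\theta(h_{t'})\chi_\theta(h). \tag{3}$$

**Algorithm 1.** For $t=1,\dots,T$:

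1. Receive $\boldsymbol x_t$ and evaluate (3) on $\Theta$.
2. If $V_t(1)\ge0$, set $h_t=1$. Otherwise, if $V_t(0)\le0$, set $h_t=0$. Otherwise, let $h_t$ be the smallest zero of $V_t$ in $[0,1]$.
3. Predict $\hat y_t=\mathbb 1_{\{h_t\ge1/2\}}$ and observe $y_t$.

**Theorem 1:** *For every $N$ there is a constant $C_N$ with the following property. Let $B\ge1$, $0<\varepsilon\le1$ and*

$$T_0=\left\lceil\exp\exp\left(C_N\left(\log\log\frac{16B}{\varepsilon}\right)^{N}\right)\right\rceil. \tag{4}$$

*Suppose that $\|\boldsymbol x_t\|\le1$ and that (1) holds for some $\pi\in\mathcal P(N,B)$. Then, for every $T\ge T_0$, Algorithm 1 satisfies*

$$\frac1T\,E\sum_{t=1}^T|\pi(\boldsymbol x_t)-h_t|\le\varepsilon,\qquad \mathrm{Reg}_T\le2\varepsilon .$$

*Its only parameter is $T$, and it uses $O(Tp)$ operations per instance.*

*Proof of Theorem 1:* We first state a certificate for the sign of an exponential sum. Sections III-B to III-E construct it, and Section III-F applies it to the algorithm.

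### A. Preliminaries and the Certificate

Throughout, $C,C_0,C_1,\dots$ are positive constants that depend only on $N$, and $C$ may change between occurrences. Fix signs $s_1,\dots,s_N\in\{-1,1\}$. For $z\in\mathbb C^N$ and nonempty $I\subseteq[N]=\{1,\dots,N\}$, define

$$F_I(z)=\sum_{i\in I}s_ie^{z_i},\qquad d_I(z)=\max_{i\in I}\operatorname{Re}z_i-\log|F_I(z)|,\qquad \Delta_I(z)=\max_{i,j\in I}|z_i-z_j|.$$

Thus $d_I$ measures the cancellation in $F_I$. It is $+\infty$ where $F_I=0$, and it is zero if $I$ is a singleton.

For a polynomial $Q=\sum_a q_az^a$, let $\|Q\|_R=\sum_a|q_a|R^{|a|}$. This norm is submultiplicative and bounds $|Q|$ on $[-R,R]^N$.

**Proposition 1:** *For every $R\ge16$ there is a real polynomial $Q$ with $\log\|Q\|_R\le\exp(C(\log\log R)^N)$ such that*

$$f\,Q(z)\ge|f|-1/R \tag{5}$$

*for all $z\in[-R,R]^N$ and all $f\in\mathbb R$ satisfying $fF_{[N]}(z)\ge0$ and $|f|\le\min\{1,e^{-d_{[N]}(z)}\}$.*

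We abbreviate plurisubharmonic as psh. This property is local and is preserved by sums and maxima. The logarithm of the modulus of a holomorphic function is psh. For a smooth real function $u$ and a fixed direction $\xi\in\mathbb C^N$, write

$$\partial u=\sum_i\frac{\partial u}{\partial z_i}\xi_i,\qquad \mathcal Lu=\sum_{i,j}\frac{\partial^2u}{\partial z_i\partial\bar z_j}\xi_i\bar\xi_j .$$

Then $u$ is psh exactly when $\mathcal Lu\ge0$ for all $\xi$. The chain rule reads $\mathcal L(b\circ u)=b''(u)|\partial u|^2+b'(u)\mathcal Lu$.

Suppose that $\lambda=\log\|Lz\|^2$ for a linear map $L$, and write $L\xi=aLz+\zeta$ with $\zeta\perp Lz$. Direct differentiation gives

$$\partial\lambda=a,\qquad\mathcal L\lambda=\frac{\|\zeta\|^2}{\|Lz\|^2},\qquad|\partial\lambda|^2+\mathcal L\lambda=\frac{\|L\xi\|^2}{\|Lz\|^2}. \tag{6}$$

### B. A Decaying Function Near the Walls

Fix $I$ with $|I|\ge2$. For pairs $i<j$ in $I$, put $w_{ij}=z_i-z_j$, and let $r^2=\sum|w_{ij}|^2$. Then $\Delta_I\le r\le N\Delta_I$. Two terms of $F_I$ have equal modulus on the wall $\operatorname{Re}w_{ij}=0$. A psh function on $\mathbb C^N$ that is bounded above must be constant, but near the walls there are useful nonconstant ones.

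**Lemma 1:** *There is $\tau\in(0,1/2]$, depending only on $N$, such that the following holds whenever $\ell\triangleq\log(1/\eta)\ge1$. There are $\alpha\ge1/(C\ell)$ and a smooth function $\Phi$ on $\{r>0\}$ such that $r^{-\alpha}\le\Phi\le2r^{-\alpha}$ and $-\Phi$ is psh on the open set*

$$\mathcal W=\bigcup_{i<j}\mathcal W_{ij},\qquad\mathcal W_{ij}=\{|w_{ij}|>\eta r,\ |\operatorname{Re}w_{ij}|<\tau|w_{ij}|\}.$$

*Proof:* Define

$$q_{ij}^2=|w_{ij}|^2+\eta^2r^2,\qquad\lambda=\log r^2,\qquad\lambda_{ij}=\log q_{ij}^2,\qquad c_{ij}=\frac{\operatorname{Re}w_{ij}}{q_{ij}} .$$

Identity (6) applies to $\lambda$ and to each $\lambda_{ij}$. Introduce the nonnegative forms

$$\omega_{ij}=|\partial\lambda_{ij}|^2+\mathcal L\lambda_{ij},\qquad\omega=|\partial\lambda|^2+\mathcal L\lambda+\sum\omega_{ij},\qquad\mathcal N=\sum\left(|\partial(\lambda_{ij}-\lambda)|^2+\mathcal L\lambda_{ij}\right).$$

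By (6), $|w_{ij}(\xi)|^2/q_{ij}^2\le\omega_{ij}$. Applying the product rule to $c_{ij}=e^{-\lambda_{ij}/2}\operatorname{Re}w_{ij}$ therefore gives

$$|\partial c_{ij}|^2\le\omega_{ij},\qquad|\mathcal Lc_{ij}|\le\omega_{ij}. \tag{7}$$

Again by (6), $w_{ij}(\xi)=w_{ij}\,\partial\lambda_{ij}+\zeta_1$ with $|\zeta_1|^2\le q_{ij}^2\mathcal L\lambda_{ij}$. Hence

$$\partial c_{ij}=\frac{w_{ij}(\xi)}{2q_{ij}}-\frac{c_{ij}}2\partial\lambda_{ij}=\frac{\sqrt{-1}\,\operatorname{Im}w_{ij}}{2q_{ij}}\,\partial\lambda_{ij}+\frac{\zeta_1}{2q_{ij}} .$$

On $\mathcal W_{ij}$ we have $|\operatorname{Im}w_{ij}|\ge q_{ij}/2$, so $|\partial\lambda_{ij}|^2\le32|\partial c_{ij}|^2+8\mathcal L\lambda_{ij}$. Every other derivative appearing in $\omega$ differs from $\partial\lambda_{ij}$ by at most $2\sqrt{\mathcal N}$. Consequently,

$$\omega\le C_1\left(|\partial c_{ij}|^2+\mathcal N+\mathcal L\lambda\right)\quad\text{on }\mathcal W_{ij}, \tag{8}$$

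where $C_1\ge1$ depends on neither $\tau$ nor $\eta$. Set $\tau=1/(6C_1)$ and

$$H=\sum\sqrt{c_{ij}^2+\tau^2}+C_1\sum(\lambda_{ij}-\lambda+2\ell+1)^2 .$$

The function $\sqrt{c^2+\tau^2}$ is convex and 1-Lipschitz, with second derivative at least $1/(3\tau)$ for $|c|\le\tau$. By (7), the first sum contributes at least $2C_1|\partial c_{ij}|^2-\omega$ to $\mathcal LH$ on $\mathcal W_{ij}$.

Each quantity $\lambda_{ij}-\lambda+2\ell+1$ lies in $[1,2\ell+2]$. The second sum therefore contributes at least $2C_1\mathcal N-C\ell\,\mathcal L\lambda$. Together with (8), this gives

$$\mathcal LH\ge\omega-C_2\ell\,\mathcal L\lambda\quad\text{on }\mathcal W .$$

Thus $G=H+C_2\ell\lambda$ satisfies $\mathcal LG\ge\omega$ on $\mathcal W$. We also have $0\le H\le C_3\ell^2$ and $|\partial G|^2\le C_3\ell^2\omega$. Take $\beta=1/(2C_3\ell^2)$ and $\Phi=2e^{-\beta G}$. On $\mathcal W$,

$$\mathcal L(-\Phi)=\Phi\left(\beta\mathcal LG-\beta^2|\partial G|^2\right)\ge0 .$$

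Finally, $\Phi=2e^{-\beta H}r^{-\alpha}$ with $\alpha=2C_2\ell\beta$ and $0\le\beta H\le1/2$. This proves the bounds on $\Phi$. $\square$

### C. A Barrier of Slow Growth

The next function drops to $-1$ where $F_I$ cancels strongly, while its logarithmic growth rate is only $1/g$.

**Lemma 2:** *There is $g_0$, depending only on $N$, with the following property. For nonempty $I$ and $g\ge g_0$, there is $A\ge1$ with $\log A\le C(\log g)^{|I|-1}$ such that, for every $X\ge1$, some continuous psh function $u_{I,X}$ on $\mathbb C^N$ satisfies:*

*(i) $u_{I,X}\le g^{-1}\log(2+\Delta_I/X)$ everywhere;*

*(ii) $u_{I,X}\ge-1/g$ wherever $d_J\le X$ for all nonempty $J\subseteq I$;*

*(iii) $u_{I,X}\le-1$ wherever $\Delta_I\le X$ and $d_I\ge AX$.*

*Proof:* We use induction on $|I|$. For a singleton, take $A=1$ and $u_{I,X}=0$, since (iii) is vacuous. For $|I|\ge2$, let $A'$ be a value that works for all nonempty proper subsets with $g^2$ in place of $g$. Set

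$$M=\frac{4A'+\log N}{\tau},\qquad\eta=\frac{M^{-N}}{2N},\qquad\delta=\frac1{100g}.$$

Take $\alpha$ and $\Phi$ from Lemma 1, and put

$$\rho_0=X/\eta,\qquad\rho_1=(4/\delta)^{1/\alpha}\rho_0,\qquad\rho_2=e\rho_1,\qquad A=\frac{3\rho_2}{\delta X}.$$

The number $A$ does not depend on $X$, and

$$\log A\le C(1+\log A')\log g\le C(\log g)^{|I|-1}. \tag{9}$$

The constants in this recursion do not depend on $g_0$, provided $g_0\ge3$.

*Step 1: A function that is psh outside an exceptional set.* Fix $i_0\in I$. On $\{r\le\rho_2\}$ define

$$v_1=\frac{\delta}{\rho_2}\left(\log|F_I|-\operatorname{Re}z_{i_0}\right)+2\delta,\qquad v_2=\max\{-2,-2\rho_0^\alpha\Phi\},\qquad v=\max\{v_1,v_2\}.$$

Here $v_2=-2$ for $0<r\le\rho_0$, and we give it this value at $r=0$ too. The function $v_2$ is negative, is psh on $\mathcal W\cup\{r<\rho_0\}$, and is at least $-\delta$ for $r\ge\rho_1$. The function $v_1$ is psh and satisfies

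$$2\delta-\delta d_I/\rho_2\le v_1\le3\delta-\delta d_I/\rho_2\le4\delta. \tag{10}$$

The last inequality uses $d_I\ge-\log N\ge-\rho_2$. Where $d_I\le\rho_2$, we have $v_1\ge\delta>v_2$, so $v=v_1$ nearby. Hence $v$ is psh near every point outside

$$\mathcal E=\{\rho_0\le r\le\rho_2,\ d_I>\rho_2\}\setminus\mathcal W .$$

Let $v_3=7\delta\log(r/\rho_1)-2\delta$, which is psh. We have $v_3<v$ at $r=\rho_1$ and $v_3>v$ at $r=\rho_2$. Therefore

$$u_0=\begin{cases}v,&r\le\rho_1,\\ \max\{v,v_3\},&\rho_1\le r\le\rho_2,\\ v_3,&r\ge\rho_2\end{cases}$$

is continuous on $\mathbb C^N$ and psh near every point outside $\mathcal E$.

The function $u_0$ is at most $5\delta$ for $r\le\rho_2$, and at most $8\delta\log(2+\Delta_I/X)$ everywhere. By (10), it is nonnegative where $d_I\le X$. On the set in (iii), we have $r\le NX\le\rho_0$ and $v_1\le3\delta-3$, so $u_0=-2$.

*Step 2: On $\mathcal E$, a proper subsum cancels.* Let $z\in\mathcal E$, and let $i\in I$ maximize $\operatorname{Re}z_i$. One of the $N$ intervals $(\eta rM^a,\eta rM^{a+1}]$, $0\le a<N$, contains none of the numbers $|z_j-z_i|$. Call it $(Y,MY]$, and let

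$$J=\{j\in I:|z_j-z_i|\le Y\}.$$

We have $X\le Y\le r/(2NM)$. The set $J$ is proper, since otherwise $r\le2NY<r$.

If $j\in I\setminus J$, then $|z_i-z_j|>MY>\eta r$. Because $z\notin\mathcal W$, it follows that $\operatorname{Re}(z_i-z_j)\ge\tau MY$. Thus

$$|F_J|e^{-\operatorname{Re}z_i}\le e^{-\rho_2}+(N-1)e^{-\tau MY}\le Ne^{-\tau MY},$$

and $d_J\ge\tau MY-\log N\ge4A'Y$. Choose $X'\in\{X,2X,4X,\dots\}$ with $2Y\le X'<4Y$. Then

$$X'\le\rho_2,\qquad\Delta_J\le X',\qquad d_J\ge A'X'. \tag{11}$$

*Step 3: Removing the exceptional set.* Let $w$ be the sum of the functions $u_{J,X'}$ supplied by induction with parameter $g^2$. The sum runs over all nonempty proper $J\subset I$ and all $X'\in\{X,2X,\dots\}$ up to $\rho_2$.

By (9), both the number of terms and $\log(2+\rho_2/X)$ are at most $C(\log g)^N$. We choose $g_0$ so that their product is at most $\delta g^2$. The induction hypothesis and (11) then give:

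- $w\le\delta\log(2+\Delta_I/X)$ everywhere, and $w\le\delta$ for $r\le\rho_2$;
- $w\ge-\delta$ on the set in (ii);
- $w\le-1+\delta$ on $\mathcal E$.

Define $u_{I,X}=\max\{u_0+2w,-1\}$. On $\mathcal E$ we have $u_0+2w\le7\delta-2<-1$. Hence $u_{I,X}$ is constant near $\mathcal E$ and is psh everywhere. The bounds on $u_0$ and $w$ give (i)–(iii). $\square$

### D. From Barriers to Polynomials

We use the following form of the Ohsawa–Takegoshi theorem [17], obtained by extending from a point one coordinate at a time. *If $\psi$ is continuous and psh on $\mathbb C^N$ and $x\in\mathbb C^N$, then there is an entire function $P$ with $P(x)=1$ and*

$$\int_{\mathbb C^N}|P|^2e^{-\psi}\prod_i(1+|z_i-x_i|^2)^{-2}\le Ce^{-\psi(x)}. \tag{12}$$

By a *family* we mean a nonempty collection $\mathcal D$ of nonempty subsets of $[N]$ that is closed under taking nonempty subsets.

**Lemma 3:** *For $R\ge16$ there is $\Gamma>1$ with $\log\Gamma\le C(\log\log R)^N$ such that the following holds. Let $\mathcal D$ be a family, $X\ge1$, $Y=\Gamma X$ and $k\ge C(Y+\log R)$. Then there is a real polynomial $U$ with $\|U\|_R\le R^{2k}$ such that, on $[-R,R]^N$:*

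*(i) $U\ge0$;*

*(ii) $U\ge1$ wherever $d_I\le X$ for all $I\in\mathcal D$;*

*(iii) $U\le e^{-k/2}$ wherever $d_I\ge Y$ for some $I\in\mathcal D$.*

*Proof:* Apply Lemma 2 with $g=\max\{g_0,8N2^N\log(2R+4)\}$ and a common value $A$. Put $M=3A+1+\log3N$ and $\Gamma=M^N$, and define

$$u=\sum_{J\in\mathcal D}\sum_{a=0}^{N-1}u_{J,\,3XM^a}.$$

Then $u\le\frac18\log(2+2\|z\|)$ everywhere. On $\{\|z\|_\infty\le R+1\}$, the positive parts of the terms add up to at most $1/8$. On the set in (ii), $u\ge-1/8$.

We claim that $u\le-7/8$ within distance $e^{-Y}$ of any real point $z$ as in (iii). Let $i\in I$ maximize $z_i$. Choose $a<N$ such that no $z_i-z_j$ with $j\in I$ lies in $(XM^a,XM^{a+1}]$. Let $J=\{j\in I:z_i-z_j\le XM^a\}$, which belongs to $\mathcal D$. For complex $z'$ with $\|z'-z\|\le e^{-Y}$,

$$|F_J(z')|\le e^{z_i}\left(e^{-Y}+(N-1)e^{-XM^{a+1}}+2Ne^{-Y}\right)\le3Ne^{z_i-XM^{a+1}}.$$

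Thus $d_J(z')\ge XM^{a+1}-1-\log3N\ge3AXM^a$, while $\Delta_J(z')\le3XM^a$. One term of $u$ is therefore at most $-1$, which proves the claim.

Consider the Hilbert space of entire functions with

$$\|P\|^2=\int|P|^2e^{-ku}\prod_i(1+|z_i|^2)^{-2}<\infty ,$$

and let $K(z)=\sup_{\|P\|\le1}|P(z)|^2$. The mean value inequality on a ball of radius $\rho\le1$ gives

$$K(z)\le C\rho^{-2N}(2+\|z\|)^{4N}\exp\Big(k\max_{\|z'-z\|\le\rho}u(z')\Big). \tag{13}$$

Taking $\rho=1$ shows that every member of the space is a polynomial of degree at most $2N+k/16$. Hence $K=\sum_a|P_a|^2$ for a finite orthonormal basis $(P_a)$.

For $x\in[-R,R]^N$, we have $1+|z_i-x_i|^2\le2(1+R^2)(1+|z_i|^2)$. Applying (12) with $\psi=ku$ then yields

$$K(x)\ge C^{-1}R^{-4N}e^{ku(x)}. \tag{14}$$

Define $U(z)=e^{k/4}\sum_aP_a(z)\overline{P_a(\bar z)}$. This is a real polynomial of degree at most $k$, and it equals $e^{k/4}K\ge0$ on $\mathbb R^N$.

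On the set in (ii), inequality (14) gives $U\ge C^{-1}R^{-4N}e^{k/8}\ge1$. On the set in (iii), inequality (13) with $\rho=e^{-Y}$ gives $U\le CR^{4N}e^{2NY-5k/8}\le e^{-k/2}$. Both conclusions use $k\ge C(Y+\log R)$.

On the unit polydisc, $|U(z)|\le e^{k/4}\sqrt{K(z)K(\bar z)}\le Ce^{3k/8}$. By Cauchy's inequality, the same bound holds for each coefficient. There are at most $(k+1)^N$ coefficients, so $\|U\|_R\le R^{2k}$. $\square$

The second polynomial recovers the sign of a subsum that does not cancel much.

**Lemma 4:** *For nonempty $I$, $Y\ge1$ and $R\ge16$, there is a real polynomial $S_I$ with $\log\|S_I\|_R\le C(Y\log R)^2$ such that $\operatorname{sign}(F_I)S_I\ge1$ at every point of $[-R,R]^N$ with $d_I\le Y$.*

*Proof:* We describe a procedure that queries signs of polynomials. It returns $\operatorname{sign}F_I$ provided that every answer about a value of magnitude at least 1 is correct.

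First scan $I$, querying differences $z_j-z_i$ to maintain a running maximum. The selected index $i$ satisfies $z_i\ge\max_{j\in I}z_j-N$.

Next query $z_j-z_i+Y+1+\log4N$ for each $j\in I$, and let $J$ collect the positive answers. The omitted terms of $F_Ie^{-z_i}$ total at most $e^{-Y}/4$ in magnitude. The retained exponents $z_j-z_i$ lie in $[-Y-C,N]$.

Finally, replace each retained $e^{z_j-z_i}$ by its Taylor polynomial of degree $\lceil CY\rceil$, with total error at most $e^{-Y}/4$. Query $2e^Y$ times the resulting signed sum. Since $|F_I|e^{-z_i}\ge e^{-Y}$, this value has magnitude at least 1 and has the sign of $F_I$.

The polynomials $P_1,\dots,P_n$ that can be queried satisfy $n\le C$ and $\|P_a\|_R\le G\triangleq R^{CY}$. Let

$$\Psi(x)=\prod_{j=0}^{\lceil\log_2G\rceil}(1+2^{-j}x)^{2n}.$$

We have $\Psi\ge0$ and $\Psi(x)+\Psi(-x)\ge1$. For $1\le x\le G$, some $2^{-j}x$ lies in $[1,2]$, and therefore $\Psi(-x)\le9^{-n}\Psi(x)$.

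Let $o(\sigma)\in\{-1,1\}$ be the output of the procedure on the answers $\sigma\in\{-1,1\}^n$, and set

$$S_I=2\sum_\sigma o(\sigma)\prod_a\Psi(\sigma_aP_a).$$

The products are nonnegative and have sum at least 1. Those with an incorrect answer to a value of magnitude at least 1 carry a fraction at most $n9^{-n}\le1/4$ of this sum. Hence $\operatorname{sign}(F_I)S_I\ge1$. Submultiplicativity gives $\log\|S_I\|_R\le C\log^2G$. $\square$

### E. Construction of the Certificate

Lemma 3 gives a lower bound on $U$ only where none of the subsums in $\mathcal D$ cancels. An arbitrary point may have several cancelling subsums. We therefore use one term for each family and give larger families greater weight.

*Proof of Proposition 1:* For a point $z$, define the family

$$\mathcal D(z,X)=\{I\neq\emptyset:\ d_J(z)\le X\text{ for all nonempty }J\subseteq I\}.$$

For $X\ge1$, it contains the singletons and increases with $X$.

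To each family $\mathcal D$ we assign a *core* $I(\mathcal D)$. Start from $[N]$. While the current set is nonempty and not in $\mathcal D$, delete from it an inclusion-minimal nonempty subset that is not in $\mathcal D$. Ties are broken by a fixed rule. The core is empty or belongs to $\mathcal D$. We put $S_\emptyset=0$.

If $\mathcal D=\mathcal D(z,X)$, then minimality implies $d_J(z)>X$ for each deleted set $J$. The deleted terms thus sum to at most $Ne^{-X}\max_ie^{z_i}$ in magnitude. For $f$ as in the proposition, it follows that

$$|f|>Ne^{-X}\ \Longrightarrow\ I(\mathcal D)\ne\emptyset\ \text{ and }\ fF_{I(\mathcal D)}(z)>0. \tag{15}$$

Let $n=2^N-1$, and let $L=2^n$, which bounds the number of families. Put $\mu=1/(2LR)$ and $M_0=1$. For $j=1,\dots,n+1$, define in turn

$$X_j=\log\frac{NM_{j-1}}\mu,\qquad Y_j=\Gamma X_j,\qquad k_j=C_4(Y_j\log R)^2,\qquad M_j=\exp(C_5Y_j^2\log^3R).$$

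For a family $\mathcal D$ with $j$ members, set

$$Q_{\mathcal D}=2LM_{j-1}\,U\,S_{I(\mathcal D)},$$

where $U$ comes from Lemma 3 with $(\mathcal D,X_j,k_j)$ and $S_{I(\mathcal D)}$ comes from Lemma 4 with $Y_j$. We choose $C_4$, and then $C_5$, large enough that

$$2LM_{j-1}\|S_{I(\mathcal D)}\|_R\,e^{-k_j/2}\le\mu,\qquad\|Q_{\mathcal D}\|_R\le M_j,\qquad X_{j+1}\ge Y_j .$$

Let $Q=\sum_{\mathcal D}Q_{\mathcal D}$. We have $X_1\le C\log R$ and $X_{j+1}\le C\Gamma^2(\log R)^3X_j^2$. Since $n$ depends only on $N$,

$$\log\|Q\|_R\le X_{n+1}\le\exp(C(\log\log R)^N).$$

To verify (5), fix $z$ and $f$, and write $\mathcal D_j=\mathcal D(z,X_j)$. Let $j^*$ be the largest $j\le n$ with $|\mathcal D_j|\ge j$. It exists because $|\mathcal D_1|\ge1$. For all $j^*\le j\le n$, we have $|\mathcal D_{j+1}|\le j$.

We first show that every family $\mathcal D$ of size $j\ge j^*$ satisfies $fQ_{\mathcal D}\ge-\mu$. If some $I\in\mathcal D$ has $d_I\ge Y_j$, then $|Q_{\mathcal D}|\le\mu$ by Lemma 3(iii). Otherwise $\mathcal D\subseteq\mathcal D_{j+1}$, and comparing sizes gives $\mathcal D=\mathcal D_{j+1}$. There are then two cases.

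- If $|f|\le Ne^{-X_{j+1}}=\mu/M_j$, then $|fQ_{\mathcal D}|\le\mu$.
- If $|f|>\mu/M_j$, then (15) and Lemma 4 give
$$fQ_{\mathcal D}\ge2LM_{j-1}U|f|\ge0. \tag{16}$$

It remains to include the families of size below $j^*$. Each of them has $|Q_{\mathcal D}|\le M_{j^*-1}$. If $|f|\le\mu/M_{j^*}$, then these terms are also at least $-\mu$, so $fQ\ge-L\mu\ge|f|-1/R$.

Suppose instead that $|f|>\mu/M_{j^*}$. The family $\mathcal D_{j^*}=\mathcal D_{j^*+1}$ has exactly $j^*$ members. It satisfies (16), with $U\ge1$ by Lemma 3(ii). Therefore

$$fQ\ge2LM_{j^*-1}|f|-LM_{j^*-1}|f|-L\mu\ge|f|-1/R .\qquad\square$$

### F. Performance of the Algorithm

Let $\psi(\boldsymbol x)=(2^{-d}\boldsymbol x^{\otimes d})_{d\ge0}$, so that

$$\langle\psi(\boldsymbol x),\psi(\boldsymbol x')\rangle=\frac1{1-\boldsymbol x^T\boldsymbol x'/4}.$$

By expansion, a product $\prod_a(\boldsymbol\phi_a^T\boldsymbol x+b_a)$ can be written as $\langle\boldsymbol v,\psi(\boldsymbol x)\rangle$ with $\|\boldsymbol v\|\le\prod_a(2\|\boldsymbol\phi_a\|+|b_a|)$.

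Take $R=C_0B/\varepsilon$, and let $W=\exp\exp(C(\log\log R)^N)$ be the norm bound in Proposition 1. For large $C_0$, we have $W\le e^{R/8}$.

We claim that for each $\theta\in[0,1]$ there is a function $Q_\theta=\langle\boldsymbol v_\theta,\psi\rangle$ such that, on the unit ball,

$$\|\boldsymbol v_\theta\|\le W,\qquad|Q_\theta|\le W,\qquad(\pi-\theta)Q_\theta\ge|\pi-\theta|-\varepsilon/2. \tag{17}$$

If $\theta\notin\gamma([-B,B])$, then $\pi-\theta$ has constant sign, and we take $Q_\theta=\pm1$.

Otherwise, write $\theta=\gamma(c)$ with $|c|\le B$. Choose $c'$ within $e^{-R/4}$ of $c$ such that $|a_i-c'|\ge e^{-R/4}/(2N)$ for all $i$. This is possible by comparing the lengths of the excluded intervals with that of the allowed one. Put

$$s_i=\operatorname{sign}(a_i-c'),\qquad z_i=\boldsymbol\phi_i^T\boldsymbol x+\log|a_i-c'|,\qquad f=\frac{\pi(\boldsymbol x)-\gamma(c')}{2B+1}.$$

The argument of $\gamma$ in (2) differs from $c'$ by $F_{[N]}(z)/\sum_ie^{\boldsymbol\phi_i^T\boldsymbol x}$. Moreover, $e^{z_i}\le(2B+1)e^{\boldsymbol\phi_i^T\boldsymbol x}$. Since $\gamma$ is nondecreasing and 1-Lipschitz, $f$ meets the conditions of Proposition 1.

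Let $Q_\theta(\boldsymbol x)=Q(z)$. The norm bounds in (17) hold because $2\|\boldsymbol\phi_i\|+\big|\log|a_i-c'|\big|\le R$. Multiplying (5) by $2B+1$ and using $|\gamma(c')-\theta|\le e^{-R/4}$ gives

$$(\pi-\theta)Q_\theta\ge|\pi-\theta|-\frac{2B+1}R-(1+W)e^{-R/4}.$$

This proves (17) for large $C_0$.

Now define

$$\boldsymbol Z_t=\sum_{t'\le t}(y_{t'}-h_{t'})\big(\chi_\theta(h_{t'})\psi(\boldsymbol x_{t'})\big)_{\theta\in\Theta}.$$

Step 2 of the algorithm ensures that $(y_t-h_t)V_t(h_t)\le0$ for both values of $y_t$. Hence

$$\|\boldsymbol Z_t\|^2\le\|\boldsymbol Z_{t-1}\|^2+2(y_t-h_t)V_t(h_t)+\tfrac43\le\tfrac43t .$$

Take the inner product of $\boldsymbol Z_T$ with $(\boldsymbol v_\theta)_{\theta\in\Theta}$. The Cauchy–Schwarz inequality and (1) give

$$E\sum_{t=1}^T(\pi(\boldsymbol x_t)-h_t)\sum_\theta\chi_\theta(h_t)Q_\theta(\boldsymbol x_t)\le W\sqrt{\tfrac43(m+1)T}\le2WT^{2/3}.$$

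Only grid points within $1/m$ of $h_t$ contribute. By (17) and the convexity of the absolute value, the term at time $t$ is at least $|\pi(\boldsymbol x_t)-h_t|-\varepsilon/2-W/m$. We conclude that

$$\frac1T\,E\sum_{t=1}^T|\pi(\boldsymbol x_t)-h_t|\le\frac\varepsilon2+3WT^{-1/3}.$$

The right side is at most $\varepsilon$ when $T\ge(6W/\varepsilon)^3$, which follows from (4) for large $C_N$.

The Bayes rule has the smallest expected loss among causal competitors. Whenever $\hat y_t$ disagrees with it, the additional conditional error is $|2\pi(\boldsymbol x_t)-1|\le2|\pi(\boldsymbol x_t)-h_t|$. This gives $\mathrm{Reg}_T\le2\varepsilon$.

Each past instance contributes to at most two grid values of $V_t$. Round $t$ therefore costs $O(tp+m)$ operations, and Theorem 1 is proved. $\square$

*Remark 1:* The complex variables and the polynomials occur only in the analysis. Algorithm 1 computes inner products and a zero of a piecewise linear function. It needs no knowledge of the tree's depth, its weights or the link.

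## IV. Consequences

### A. Other Models

Consider any function that is a bounded multilinear combination of $s$ sigmoids. It is the expectation of a function of $s$ independent logistic coins, so it has the form (2) with $N=2^s$. For fixed size and weights bounded by $B$, Theorem 1 therefore covers:

- fixed mixtures of the prunings of a logistic tree;
- separators restricted to $[p_{\lim},1-p_{\lim}]$, as in [1];
- one layer of sigmoids followed by a monotone 1-Lipschitz link, which is the architecture of [7].

The same argument applies to softmax gates and softmax leaves, since the joint outcome of all nodes again has a softmax law. In particular, for a fixed number $K$ of classes, each class probability belongs to $\mathcal P(N,sB)$ for a fixed $N$. Run one copy of Algorithm 1 per class and predict the class with the largest forecast. The additional conditional error is at most the sum of the forecast errors, so the expected regret is at most $K\varepsilon$. This addresses the multi-class extension proposed in [1].

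### B. Unbounded Streams and Concept Changes

Given upper bounds on $N$ and $B$, the learner can restart every $T_0$ instances. The cost per instance is then $O(T_0p)$, regardless of the length of the stream.

Suppose that $\pi$ is replaced by another member of $\mathcal P(N,B)$ at $J$ fixed but unknown times. Theorem 1 applies to every complete block without a change. Hence

$$\mathrm{Reg}_T\le2\varepsilon+(J+1)T_0/T .$$

## V. Conclusion

When a logistic tree of fixed depth generates the labels, one can predict as well as its globally optimal partition on every bounded input stream, to accuracy $\varepsilon$, in time $p\exp((B/\varepsilon)^{o(1)})$. The proof separates points where an exponential sum nearly cancels from points where none of its subsums does, using polynomials of low degree.

The result has three limitations. First, (4) falls slightly short of quasi-polynomial in $B/\varepsilon$. The loss arises because the exponent $\alpha$ in Lemma 1 decreases with $\eta$, and a bound $A\le g^{O(1)}$ in Lemma 2 would remove it. Second, the constants grow very rapidly with the depth, so the theorem gives no useful numerical bound for the tree sizes used in practice. Third, the algorithm matches the predictions of the optimal tree without recovering its separators. We leave these three questions open.
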